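# Locked purity: how large an ancilla does one-shot local purity distillation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols for one-shot local purity distillation with one-way communication borrow pure ancillas and subtract them from the yield. We show that almost the whole yield can depend on this loan. There are states, with $m$ qubits on the receiver's side and $7m$ on the sender's, for which one borrowed qubit gives $m-O(\log m)$ net pure qubits without error. If the sender has no ancilla, the same states give only $O(1)$ qubits at infidelity $1/64$. Maximally mixed ancillas also unlock these states, and $\Theta(m)$ such qubits are necessary and sufficient. We then find the exact infidelity threshold above which a loan of fixed dimension, with no other ancilla for the sender, comes within a constant of the optimal zero-error yield of every state. With no loan the threshold is $1-64/(9\pi^2)$. As a by-product, discord can be linear in the number of qubits for projective measurements and bounded for general measurements.

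## 1 Introduction

A pure qubit takes work to prepare, and two parties who share a correlated state can recover more pure qubits together than apart. The task of doing so with local unitaries and a dephasing channel goes back to [1, 2]. Its *closed* form allows no ancillas, while its *noisy* form allows maximally mixed ones. Devetak [3] found the asymptotic one-way rate in a third model, where pure ancillas may be borrowed and are subtracted from the yield. He observed that noise does not change this rate, and that the loan can be dropped whenever the sender's marginal is not maximally mixed.

Chakraborty, Nema and Buscemi [4] gave a one-shot protocol, whose loan in general grows with the system. Buscemi, Chakraborty, Jain, Nema and Sen [5] reduced the loan to $O(\log\frac1\varepsilon)$ qubits when communication is unrestricted. Bernard and Padakandla [6] treat three parties, again with a loan.

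These works bound the loan from above. Since it is subtracted at the end, one might expect that withholding a few borrowed qubits costs only a few distilled ones. We ask **how much of the yield can depend on the loan**, and find that almost all of it can.

The loan is what lets the sender make a non-projective measurement, and known results suggest that this matters little. Projective measurements attain a constant fraction of the optimal success probability in state discrimination [7], and there is a related theorem for 2-summing norms [8]. General measurements can extract more classical correlation than projective ones, but the examples we know of are low-dimensional and the margins are small [9, 10, 11]. We know of no earlier unbounded separation.

### 1.1 The Task

Alice and Bob hold the two parts of one copy of $\rho^{AB}$. We extend the codes of [4] by recording the sizes of Alice's ancillas.

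**Definition ($(K,n)$-code).** Such a code has three steps.

1. Alice appends a *loan* $C$ in the state $|0\rangle$, with $d_C\le K$, and a maximally mixed *noise* register $E$, with $d_E\le n$. She applies a unitary $U_A:ACE\to A_pA_gX$.
2. The register $X$ goes to Bob through a completely dephasing channel.
3. Bob appends a pure register $C'$ and a maximally mixed register $E'$, both of any size. He applies a unitary $U_B:XBC'E'\to B_pB_g$.

The *rate* is $\log(d_{A_p}d_{B_p})-\log(d_Cd_{C'})$. The *error* is the infidelity $1-\langle00|\sigma^{A_pB_p}|00\rangle$ of the output $\sigma$.

**Definition (distillable purity).** We write $\kappa_\varepsilon(\rho;K,n)$ for the supremum of the rates of $(K,n)$-codes with error at most $\varepsilon<1$. We write $\kappa_\varepsilon(\rho)$ for its supremum over $K$ and $n$.

**Remark.** Choosing the unitaries with local or shared classical randomness only averages the error, so it does not change these quantities. A trace-norm error $\varepsilon$, as used in [4], implies infidelity at most $\varepsilon/2$. Our upper bounds therefore apply to the codes of [4].

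### 1.2 Results

**Theorem 1 (Locked purity).** *Fix integers $K,a\ge1$. There is a constant $c=c(K,a)$ such that, for all large $m$ and every power of two $g\le m$, some state $\rho^{AB}$ has the following properties. It is classical on $B$, with $d_B=2^m$ and $d_A=2^{(2a+5)m}$, and:*

1. *$\kappa_0(\rho;2K,1)\ge m-\log(2Kg)$, while $\kappa_\varepsilon(\rho)\le m+\log\frac3{1-\varepsilon}$;*
2. *$\kappa_{1/(64K)}(\rho;K,2^{am})\le cm/g$;*
3. *for every power of two $J$, $\kappa_\varepsilon(\rho;1,n)\ge m-\log(gJ)$, where $\varepsilon=(1-\frac1{2K})^J$ and $n=(2K)^Jd_A^{J-1}$.*

Take $K=a=1$ and $g>m/2$. One borrowed qubit then raises the yield at error $1/64$ from $O(1)$ to $m-\log m-1$, which is nearly all there is. We call this locking, by analogy with [12]. Taking $K=\lfloor1/(64\varepsilon)\rfloor$ shows that, without a large supply of noise, a loan of the order $\log\frac1\varepsilon$ used in [5] cannot be avoided.

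**Remark.** Maximally mixed ancillas contain no purity, yet they also unlock the state. For $K=a=1$, the yield stays bounded with $m$ noise qubits, and is $m-O(\log m)$ with $49m+8$ of them (take $J=8$). In [4], classical randomness is taken to make noisy operations free. The two resources are known to generate different channels [13]. Theorem 1 shows that, once the loan is limited, they can give very different yields.

The *discord* of $\rho^{AB}$ is the minimum of $H(B|X)-H(B|A)$ over measurements $A\to X$. Both POVMs and projective measurements are commonly used in this definition.

**Corollary 2 (Two definitions of discord).** *For all large $m$ there is a state of $8m$ qubits whose POVM discord is at most an absolute constant and whose projective discord is at least $m/64$.*

Our second theorem gives the exact error at which a given loan becomes sufficient. Let $\nu_K$ be the Marchenko–Pastur law with mean $1$ and variance $1/K$, and put
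$$\gamma_K=\Big(\int\sqrt t\,d\nu_K(t)\Big)^2 .$$
Then $1-\gamma_1=1-64/(9\pi^2)\approx0.28$, and $1-\gamma_K\sim1/(4K)$ for large $K$.

**Theorem 3 (Error threshold).** *Fix an integer $K\ge1$.*

1. *If $\varepsilon>1-\gamma_K$, there is a constant $c(K,\varepsilon)$ such that every state satisfies $\kappa_\varepsilon(\rho;K,1)\ge\kappa_0(\rho)-c(K,\varepsilon)$.*
2. *If $\varepsilon<1-\gamma_K$, then $\kappa_0(\rho)-\kappa_\varepsilon(\rho;K,1)$ is unbounded, even among states with $\rho^A$ maximally mixed.*

Thus, if Alice has no noise, she needs $\log\frac1\varepsilon-2+o(1)$ borrowed qubits, as $\varepsilon\to0$, to stay within a constant of the zero-error yield on all states.

Section 2 explains the ideas and Section 3 states the technical lemmas. Section 4 derives the results above from the lemmas, which are proved in Section 5. Section 6 lists open problems, and the appendix collects notation and standard facts.

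## 2 Overview of the arguments

A loan buys measurement outcomes: with a loan of dimension $K$ and no noise, Alice has $Kd$ of them, where $d=d_A$. Split $\mathbb C^d$ into $d_B$ equal blocks, with projectors $\Pi_b$. To a $d\times N$ matrix $W$ associate
$$\rho_W=\frac1{\operatorname{Tr}\Gamma}\sum_b\Gamma^{1/2}\Pi_b\Gamma^{1/2}\otimes|b\rangle\langle b|,\qquad\Gamma=WW^\dagger. \tag{1}$$
Alice's rank-one measurements correspond to factorizations $\Gamma=\sum_iz_iz_i^\dagger$. Outcome $i$ lets Bob compress his register when $z_i$ is concentrated on a few blocks.

So we want a matrix $\Gamma$ that has a sparse factorization with $2d$ vectors and no approximately sparse one with $d$ vectors. We take $W$ to be a sparse Gaussian matrix with $N=2d$ columns.

### 2.1 A bad argument

It is tempting to exclude each candidate factorization with high probability and take a union bound. This fails because the candidates may be much denser than $W$, so they have more parameters than $W$ has random entries.

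### 2.2 How to repair it

A sparse vector substantially overlaps the supports of only a few columns of $W$. We record only its inner products with those columns. For $d$ vectors this gives a very sparse $2d\times d$ matrix, and there are few enough of these for a union bound.

Such a matrix is annihilated by a projector $Y$ of rank $d$. This is where the shortage of outcomes is used. We then test the factorization against $WYW^\dagger$ minus its mean. This operator has a large overlap with $\Gamma$, but almost no positive overlap with the sparse vectors.

### 2.3 The threshold

For the direct part of Theorem 3, we sample $Kd$ short random superpositions of good measurement vectors and normalize them into a POVM. Sampling comes from measurement compression [14]. The constant $64/(9\pi^2)$ is known from the pretty good measurement of random states [15] and from polar rounding of Gaussian matrices [16].

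The converse needs a state that admits zero error and on which nothing beats this random choice. We build it from tensor products of regular simplices of widely separated sizes.

## 3 Technical lemmas

All five lemmas are proved in Section 5.

### 3.1 Codes and tests

A *scheme with noise $n$* consists of vectors $u_i\in A\otimes\mathbb C^n$ with $\sum_iu_iu_i^\dagger=I$, and operators $0\le T_i\le I$ on $B$. Its *size* is $\sum_i\operatorname{Tr}T_i$, and its *error* is
$$\sum_i\operatorname{Tr}\big[(u_iu_i^\dagger\otimes(I-T_i))(\rho\otimes I_n/n)\big].$$

**Lemma 4.**

*(a) A code with $d_C\le K$, $d_E=n$ and rate $R$ gives a scheme with noise $n$, with $Kd_An$ outcomes, the same error, and size at most $nd_Ad_B2^{-R}$.*

*(b) A scheme with $n=1$, with $Kd_A$ outcomes, error at most $\varepsilon$ and size at most $d_Ad_B2^{-R}$ implies $\kappa_\varepsilon(\rho;K,1)\ge R-1$.*

### 3.2 A matrix with no short sparse factorization

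With $K,a,m,g$ as in Theorem 1, put
$$q=2^m,\qquad D=q^{2a+4},\qquad d=qD,\qquad L=2K,\qquad N=Ld.$$
Split $\mathbb C^d$ into $q$ blocks of dimension $D$, and write $\Pi_\Omega=\sum_{b\in\Omega}\Pi_b$ for $\Omega\subseteq[q]$.

**Lemma 5.** *For large $m$ there are a $d\times N$ matrix $W\ne0$ and a number $\delta\in(0,1)$, with $\log\frac1\delta=O_{K,a}(m/g)$, such that:*

1. *each column $x$ of $W$ is supported on a set $\Sigma_x$ of $g$ blocks;*
2. *$\|W\|^2\le3\|W\|_2^2/d$;*
3. *whenever $n\le q^a$, the vectors $z_1,\dots,z_{Kdn}\in\mathbb C^d\otimes\mathbb C^n$ satisfy $\sum_iz_iz_i^\dagger=WW^\dagger\otimes I_n$, and $|\Omega_i|\le\delta q$ for all $i$, we have*
$$\sum_i\|(I-\Pi_{\Omega_i})z_i\|^2\ge\frac{n\|W\|_2^2}{61K}.$$

### 3.3 Sampling a POVM

Let $\phi$ be a random unit vector in $\mathbb C^d$ with $\mathbb E\,\phi\phi^\dagger=I/d$. From independent copies $\phi_t$ and independent uniform signs $\omega_t$, form $\psi=(KJ)^{-1/2}\sum_{t=1}^J\omega_t\phi_t$. Let $S=\sum_{k=1}^{Kd}\psi_k\psi_k^\dagger$, where the $\psi_k$ are independent copies of $\psi$. Note that $\mathbb ES=I$.

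**Lemma 6.** *For each $\zeta>0$ there is $J_0(K,\zeta)$ such that $\mathbb E\sqrt S\ge(\sqrt{\gamma_K}-\zeta)I$ whenever $J,d\ge J_0$.*

### 3.4 Products of simplices

For a prime $p\equiv3\pmod4$, let $A_{(p)}\subset\mathbb C^p$ be the space of vectors with zero sum. A *simplex product* is a tensor product $A\subset\mathbb C^N$ of such spaces. In this setting $P$ is the projector onto $A$, $d=\dim A$, $L=N/d$, and $p_{\min}$ is the least prime used.

The unit vectors $\psi_x=\sqrt L\,Pe_x$ have Gram matrix $LP$, whose off-diagonal entries have modulus at most $1/(p_{\min}-1)$.

For $\|u\|\le1$, the *$\tau$-truncation* $c$ of $u$ is obtained by erasing the entries of modulus less than $\tau$. It has at most $\tau^{-2}$ nonzero entries, and $\ell_1$-norm at most $1/\tau$. Hence
$$\big|L\|Pc\|^2-\|c\|^2\big|\le\frac{\|c\|^2}{\tau^2(p_{\min}-1)}. \tag{2}$$

**Lemma 7.** *Every simplex product has an isometry $\iota:A\to B\otimes B'$ that maps each $\psi_x$ to a product vector and has the following property. For $u\in A$ with $\|u\|\le1$, the marginal $u^B$ of $\iota u$ satisfies*
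$$\operatorname{Tr}[(u^B)^2]\le L^3\|u\|_\infty^2+O(p_{\min}^{-1/2}),$$
*with an absolute implied constant.*

**Lemma 8.** *For each $K$ and $\zeta>0$ there is $L_0$ such that, for all $\tau>0$ and $p_0$, some simplex product with $L\le2L_0$ and $p_{\min}\ge p_0$ has the following property. If $\sum_{i=1}^{Kd}u_iu_i^\dagger=P$, then the $\tau$-truncations $c_i$ of the $u_i$ satisfy*
$$\frac Ld\sum_i\|c_i\|^2\le\gamma_K+\zeta .$$

## 4 The two-party bounds

### 4.1 Proof of Theorem 1

Take $W$ from Lemma 5 and $\rho=\rho_W$ from (1). Write $W=\Gamma^{1/2}O$ with $OO^\dagger=I_d$. Item 2 of the lemma gives $\|\rho\|\le\|\rho^A\|\le3/d$.

*Part 1.* With a loan of dimension $L=2K$, Alice applies the isometry $O^\dagger:A\to\mathbb C^N$ and sends the result. The pair $(x,b)$ has probability $\|\Pi_bWe_x\|^2/\operatorname{Tr}\Gamma$, so $b\in\Sigma_x$ with certainty.

Controlled on $x$, Bob permutes his labels so that $\Sigma_x$ becomes the first $g$ of them. This leaves $m-\log g$ qubits pure, from which we subtract $\log 2K$. For the upper bound, Lemma 4(a) gives $1-\varepsilon\le\|\rho\|\,dq2^{-R}$.

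*Part 2.* Take a code with rate $R$, error at most $1/(64K)$, $d_C\le K$ and $d_E=n\le q^a$. Let $(u_i,T_i)$ be its scheme and put $z_i=(\Gamma^{1/2}\otimes I_n)u_i$. The pair $(i,b)$ has probability $\|\Pi_bz_i\|^2/(n\operatorname{Tr}\Gamma)$, and each $i$ has probability at most $3/(nd)$.

Let $\Omega_i=\{b:\langle b|T_i|b\rangle>1/50\}$. Then
$$\Pr[b\notin\Omega_i]\le\frac{50}{49}\cdot\frac1{64K}\le\frac1{62K},\qquad\sum_i|\Omega_i|\le50\,ndq2^{-R}.$$
At most $50\,nd2^{-R}/\delta$ of these sets have more than $\delta q$ elements. Replace those by empty sets and apply item 3 of Lemma 5:
$$\frac1{61K}\le\frac1{62K}+\frac{150\cdot2^{-R}}\delta .$$
Hence $R\le\log\frac1\delta+\log K+20$, which is $O(m/g)$ because $g\le m$.

*Part 3.* The protocol is a unitary form of rejection sampling. Identify $A$ with its image under $O^\dagger$, so that $\mathbb C^N=A\oplus A^\perp$ and
$$(\mathbb C^N)^{\otimes J}=(A^\perp)^{\otimes J}\oplus\bigoplus_{j=1}^J(A^\perp)^{\otimes(j-1)}\otimes A\otimes(\mathbb C^N)^{\otimes(J-j)} .$$
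Write summand $j$ as $A\otimes E_j$, using the displayed factor $A$. The dimension of $(A^\perp)^{\otimes J}$ is a multiple of $d$, so write it as $A\otimes E_0$ in any way. This defines a unitary $AE\to(\mathbb C^N)^{\otimes J}$, where $E=\bigoplus_{j=0}^JE_j$ has dimension $N^J/d$.

Alice applies this unitary with $E$ maximally mixed, and sends $(x_1,\dots,x_J)$. In a sector $j\ge1$, the pair $(x_j,b)$ is distributed as in Part 1. The sector $j=0$ has probability $(1-1/L)^J$. Outside it, $b$ lies in $\Sigma_{x_1}\cup\dots\cup\Sigma_{x_J}$, and Bob compresses to $gJ$ labels as before. ∎

### 4.2 Proof of Corollary 2

Use the same state with $K=a=1$, and with a constant $g$ so large that $\log\frac1\delta\le m/62$. The POVM of Part 1 has $H(B|X)\le\log g$. Since $B$ is classical, data processing gives $0\le H(B|A)\le\log g$. So the POVM discord is at most $\log g$.

A projective measurement can be refined to one with $d$ rank-one outcomes $i$, without increasing $H(B|X)$. Apply item 3 of Lemma 5 with $\Omega_i=\{b:\Pr[b|i]\ge1/(\delta q)\}$. It gives $H(B|X)\ge\frac1{61}\log(\delta q)\ge m/62$. Finally, $m/62-\log g\ge m/64$ for large $m$. ∎

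### 4.3 Proof of Theorem 3

*Part 1.* Choose $\zeta>0$ with $1-\gamma_K+3\zeta\le\varepsilon$. Put $J=J_0(K,\zeta)$ and $d=d_A$.

Take any zero-error code, of rate $R$, and its scheme. Split each $u_i$ into the vectors $n^{-1/2}\langle e|u_i\rangle$, where $e$ runs over a basis of $\mathbb C^n$. This gives vectors $v_j\in A$ and tests $T_j$ with
$$\sum_jv_jv_j^\dagger=I,\qquad\sum_j\|v_j\|^2\dim F_j\le dd_B2^{-R},\qquad F_j:=\ker(I-T_j).$$
Since the error is zero, $\rho(v_j\otimes\chi)=0$ for every $\chi\perp F_j$.

Suppose first that $d<J$. The indices with $\dim F_j>2dd_B2^{-R}$ have $\sum\|v_j\|^2\le1/2$, so the other $v_j$ contain a basis of $A$. Hence $\rho^B$ has rank at most $2d^2d_B2^{-R}$. Testing for its support, Lemma 4(b) gives rate $R-2\log J-2$ with no loan and no error.

Now let $d\ge J$. In Section 3.3, take $\phi=v_j/\|v_j\|$ with probability $\|v_j\|^2/d$. Let $T'_k$ project onto the sum of the $J$ spaces $F_j$ sampled for $\psi_k$. The operator $M_k=\operatorname{Tr}_B[\rho(I-T'_k)]$ satisfies $0\le M_k\le\rho^A$ and $M_k\psi_k=0$.

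By polar decomposition, $\psi_k=\sqrt S\,o_k$ with $\sum_ko_ko_k^\dagger=I$. The scheme $(o_k,T'_k)$ has error
$$\sum_k\big\|M_k^{1/2}(o_k-\sqrt{\gamma_K}\,\psi_k)\big\|^2\le\operatorname{Tr}\big[\rho^A(I-\sqrt{\gamma_KS})^2\big].$$
By Lemma 6 its mean error is at most $1-\gamma_K+2\zeta$. Its mean size is at most $s_0=KJdd_B2^{-R}$.

Some sample therefore has $\text{error}+\zeta\cdot\text{size}/s_0\le\varepsilon$. For that sample, Lemma 4(b) gives rate at least $R-\log(KJ/\zeta)-1$.

*Part 2.* Choose $\zeta$ with $\gamma_K+\zeta<1-\varepsilon$, take $L_0$ from Lemma 8, and fix any $r>0$. Let $A$ be the simplex product of that lemma, with $\tau$ and $p_0$ to be chosen. Let $\rho^{AB}$ be the marginal of $d^{-1/2}\sum_kf_k\otimes\iota f_k$, where $(f_k)$ is a real orthonormal basis of $A$. Then $\rho^A$ is maximally mixed, and the measurement vector $\bar u$ leaves Bob with the unnormalized state $u^B/d$.

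With a loan of dimension $\lceil L\rceil$, Alice can measure the vectors $Pe_x$. Bob's conditional states are then pure, so
$$\kappa_0(\rho)\ge\log d_B-\log\lceil2L_0\rceil .$$

Consider a $(K,1)$-code of rate at least $\log d_B-r$. Write its scheme as $(\bar u_i,T_i)$; the size is at most $2^rd$. Let $c_i$ be the $\tau$-truncation of $u_i$, and put $u_i'=u_i-LPc_i$. For $p_0$ large in terms of $\tau$, (2) gives
$$\|u_i'\|^2=\|u_i\|^2-2L\|c_i\|^2+L^2\|Pc_i\|^2\le1 .$$
Also $u_i'=(u_i-c_i)-(LP-I)c_i$, so $\|u'_i\|_\infty\le2\tau$. By Lemma 7, $\|(u_i')^B\|\le\sigma$, where $\sigma^2=32L_0^3\tau^2+O(p_0^{-1/2})$.

By the triangle inequality, (2) and Lemma 8, the success probability $F$ of the code satisfies
$$\sqrt F\le\Big(\frac1d\sum_i\|LPc_i\|^2\Big)^{1/2}+\sqrt{2^r\sigma}\le\sqrt{\Big(1+\frac1{\tau^2(p_0-1)}\Big)(\gamma_K+\zeta)}+\sqrt{2^r\sigma}.$$
Choosing $\tau$ small and then $p_0$ large makes $F<1-\varepsilon$. Thus $\kappa_\varepsilon(\rho;K,1)\le\log d_B-r$. Since $L_0$ does not depend on $r$, the gap is unbounded. ∎

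## 5 Proofs of the main lemmas

### 5.1 Proof of Lemma 4

(a) Let $|i\rangle$ run over the product basis of $A_pA_gX$, and put $u_i=\langle0|^CU_A^\dagger|i\rangle$. If the $A_p$ label of $i$ is not $0$, set $T_i=0$. Otherwise let $x$ be its $X$ label, and set
$$T_i=d_{E'}^{-1}\operatorname{Tr}_{E'}\big[\langle x,0|^{XC'}U_B^\dagger\big(|0\rangle\langle0|^{B_p}\otimes I\big)U_B|x,0\rangle^{XC'}\big].$$
The scheme has the error of the code. Its size is at most $d_{A_g}d_{B_g}/d_{E'}=nd_Ad_B2^{-R}$. If $d_C<K$, pad with zero vectors and zero tests.

(b) We may assume $R\ge0$. Alice applies the isometry $\sum_i|i\rangle u_i^\dagger$ using her loan, and sends $X$. Bob appends a maximally mixed $E'$ of dimension $p=\lfloor K2^R\rfloor$.

The test $\sum_i|i\rangle\langle i|\otimes T_i\otimes I^{E'}$ has trace at most $d_Xd_B$ and accepts with probability at least $1-\varepsilon$. So the $d_Xd_B$ largest eigenvalues of Bob's state sum to at least $1-\varepsilon$. He rotates the corresponding eigenvectors into $|0\rangle^{B_p}\otimes B_g$, where $d_{B_p}=p$. The rate is $\log(p/K)\ge R-1$. ∎

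### 5.2 Proof of Lemma 5

Asymptotic notation refers to $m\to\infty$ with $K,a$ fixed, uniformly in everything else. Put $\eta=1/200$ and $s=gD$. Choose a constant $\theta\in(0,1)$ with
$$\sqrt{L/(L+\eta)}+\sqrt{\theta/\eta}<1, \tag{3}$$
and define $\delta$ by $2^g\delta^{\theta g}=1/(4N)$. Then $\log\frac1\delta=O(m/g)$.

Call $\Omega\subseteq[q]$ *small* if $|\Omega|\le\delta q$. Call a column $x$ *heavy for $\Omega$* if $|\Sigma_x\cap\Omega|>\theta g$.

#### 5.2.1 Choosing the supports

Take $Ls$ independent uniformly random partitions of $[q]$ into sets of size $g$. Their $N$ parts are the sets $\Sigma_x$, and each $b$ lies in exactly $Ls$ of them.

Fix a small $\Omega$. A given part is heavy with probability at most $2^g\delta^{\theta g}$. So a given partition has a heavy part with probability at most $1/(4Ls)$, and at least $q$ partitions do so with probability at most $4^{-q}$. There are at most $2^q$ sets $\Omega$. We can therefore fix the supports so that *every small set has at most $q^2$ heavy columns*.

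Let $\mathcal W$ be the space of $d\times N$ matrices with these supports. Draw $W\in\mathcal W$ with independent centered circular complex Gaussian entries of variance $1/s$. Then $\mathbb EW^\dagger W=I$ and $\mathbb EWW^\dagger=LI$.

#### 5.2.2 Typical matrices

Fix $n\le q^a$ and write $\mathbf V=V\otimes I_n$ for $V\in\mathcal W$. For a fixed projector $Y$ on $\mathbb C^N\otimes\mathbb C^n$, put
$$\Delta_Y=\mathbb E\,\mathbf WY\mathbf W^\dagger,\qquad Z_Y(V)=\mathbf VY\mathbf V^\dagger-\Delta_Y .$$
We have $0\le\Delta_Y\le LI$. Let $V_\Omega$ be obtained from $V$ by zeroing the rows outside $\Omega$ and the columns heavy for $\Omega$.

For $Y$ of rank $Nn/2$, call $V$ *$Y$-typical* if:

- (T1) $\|V\|\le1+\sqrt L+\eta$;
- (T2) $\operatorname{Tr}[Z_Y(V)\mathbf V\mathbf V^\dagger]\ge(\frac12-\eta)Nn$ and $\operatorname{Tr}[Z_Y(V)^2]\le(\frac12+\eta)Nn$;
- (T3) $\mathbf V_\Omega Y\mathbf V_\Omega^\dagger\le\Delta_Y+\eta I$ for every small $\Omega$.

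**Claim.** *For each fixed $Y$ of rank $Nn/2$, the matrix $W$ is $Y$-typical with probability $1-o(1)$.*

*Proof.* Fact A.1 with $v^2=1/s$ gives (T1), and also $\mathbb E\|W\|^6=O(1)$.

For (T2), expand $\mathbb E\operatorname{Tr}[\mathbf WY\mathbf W^\dagger\mathbf WY'\mathbf W^\dagger]$ by Wick's formula. One pairing gives $\operatorname{Tr}[\Delta_Y\Delta_{Y'}]$. The other gives $\operatorname{Tr}[YY']$, because $\mathbb EW^\dagger W=I$. Hence
$$\mathbb E\operatorname{Tr}[Z_Y(W)Z_{Y'}(W)]=\operatorname{Tr}[YY'].$$
Taking $Y'=I$ and $Y'=Y$ shows that both traces in (T2) have mean $Nn/2$. Their gradients in $W$ have norm $O((1+\|W\|^3)n\sqrt N)$. By the Poincaré inequality their variances are $O(n^2N/s)$, and Chebyshev's inequality gives (T2).

For (T3), let $X=(\Delta_Y+\eta I)^{-1/2}\mathbf W_\Omega Y$. The matrices $W_\Omega$ and $W-W_\Omega$ are independent and centered, so $\mathbb E\,\mathbf W_\Omega Y\mathbf W_\Omega^\dagger\le\Delta_Y$. The heavy columns have been removed, so $\mathbb EW_\Omega^\dagger W_\Omega\le\theta I$. Therefore
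$$\|\mathbb EXX^\dagger\|\le\frac L{L+\eta},\qquad\|\mathbb EX^\dagger X\|\le\frac\theta\eta .$$
The linear map $W\mapsto X$ expands Hilbert–Schmidt norms by at most $\sqrt{n/\eta}$, so $v(X)^2\le n/(\eta s)=O(q^{-4})$. By (3) and Fact A.1, $\Pr[\|X\|>1]\le e^{-q^2}$ for large $m$. A union bound over $\Omega$ gives (T3). ∎

#### 5.2.3 The union bound

Let $\mathcal N_n$ be the set of $Nn\times\frac{Nn}2$ matrices with at most $q^2n$ nonzero entries per column, all lying in $(\mathbb Z+i\mathbb Z)/N$ and of modulus at most $N$. Then
$$\ln\sum_{n\le q^a}|\mathcal N_n|=O(Nq^{2a+2}m).$$
For each member of $\mathcal N_n$, fix a projector $Y$ of rank $Nn/2$ that annihilates its columns.

Put $t^2=N/(qm)$. By the Claim and Gaussian isoperimetry (Fact A.2), $W$ lies within Hilbert–Schmidt distance $t$ of a $Y$-typical matrix, except with probability
$$e^{-st^2}\le\exp(-Nq^{2a+3}/m).$$
Since $q/m^2\to\infty$, this holds for all the chosen projectors at once with probability $1-o(1)$.

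Fix such a $W$ that also satisfies (T1) and $\|W\|_2^2=(1+o(1))N$. Item 1 of the lemma holds by construction. Item 2 holds because $(1+\sqrt L+\eta)^2<2.93L$ for $L\ge2$.

#### 5.2.4 Testing a factorization

Let $z_i$ and $\Omega_i$ be as in item 3; there are $Kdn=Nn/2$ of each. Put $v_i=\Pi_{\Omega_i}z_i$ and $y_i=z_i-v_i$, and define $\beta$ by $\sum_i\|y_i\|^2=\beta Nn$.

Let $H_i$ be the projector onto the columns heavy for $\Omega_i$, tensored with $I_n$. The vector $c_i=H_i\mathbf W^\dagger v_i$ has at most $q^2n$ nonzero entries and norm at most $\|W\|^2$. Rounding its entries gives a vector $\hat c_i$ with $\|c_i-\hat c_i\|^2\le q^2n/N^2=o(1)$.

The $\hat c_i$ are the columns of a member of $\mathcal N_n$. Let $Y$ be its projector, let $V$ be $Y$-typical with $\|V-W\|_2\le t$, and put $Z=Z_Y(V)$.

We first bound $Z$ on the vectors $v_i$. Since $Y\hat c_i=0$,
$$Y\mathbf V^\dagger v_i=Y\mathbf V_{\Omega_i}^\dagger v_i+r_i,\qquad r_i=Y(c_i-\hat c_i)+YH_i(\mathbf V-\mathbf W)^\dagger v_i .$$
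By Cauchy–Schwarz, $v_iv_i^\dagger\le q\sum_b\Pi_bz_iz_i^\dagger\Pi_b$, and so $\sum_iv_iv_i^\dagger\le q\|W\|^2I$. Therefore
$$\sum_i\|r_i\|^2\le o(Nn)+2q\|W\|^2nt^2=o(Nn).$$
By (T3), $\|Y\mathbf V_{\Omega_i}^\dagger v_i\|^2\le\langle v_i,(\Delta_Y+\eta I)v_i\rangle$. Also $\sum_i\|v_i\|^2\le(1+o(1))Nn$, so the cross terms with $r_i$ sum to $o(Nn)$. We conclude that
$$\sum_i\langle v_i,Zv_i\rangle\le(\eta+o(1))Nn. \tag{4}$$

Next we turn to the vectors $z_i$. We have $\|Z\|=O(1)$ and $\|\mathbf{WW}^\dagger-\mathbf{VV}^\dagger\|_1=O(nt\sqrt N)=o(Nn)$. So (T2) gives
$$\sum_i\langle z_i,Zz_i\rangle\ge(\tfrac12-\eta-o(1))Nn,\qquad\sum_i\|Zz_i\|^2\le\|W\|^2(\tfrac12+\eta)Nn. \tag{5}$$

Finally, $Z\ge-LI$ and
$$\langle z_i,Zz_i\rangle-\langle v_i,Zv_i\rangle=2\operatorname{Re}\langle Zz_i,y_i\rangle-\langle y_i,Zy_i\rangle .$$
Sum over $i$ and use (4), (5) and Cauchy–Schwarz:
$$0.49-o(1)\le2(1+\sqrt{2K}+\eta)\sqrt{(\tfrac12+\eta)\beta}+2K\beta .$$
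If $\beta\le1/(60K)$, the right side is less than $0.48$. Hence $\beta>1/(60K)$ for large $m$. Item 3 follows, since $\|W\|_2^2=(1+o(1))N$. ∎

### 5.3 Proof of Lemma 6

We adapt the standard resolvent argument [17]. Here $o(1)$ refers to $J,d\to\infty$, uniformly in the law of $\phi$.

Fix $\lambda>0$ and put $M=Kd$. Let $G=(I+\lambda S)^{-1}$, and let $G'$ be the same resolvent with $\psi=\psi_1$ omitted. Put $h=\mathbb E\operatorname{Tr}G'/d$ and $f=\psi^\dagger G'\psi-h/K$. Then
$$Kf=\frac1J\sum_t\Big(\phi_t^\dagger G'\phi_t-\frac{\operatorname{Tr}G'}d\Big)+\Big(\frac{\operatorname{Tr}G'}d-h\Big)+\frac1J\sum_{t\ne t'}\omega_t\omega_{t'}\phi_t^\dagger G'\phi_{t'} .$$
Conditionally on any value of $\phi_1$, the three terms have mean squares $O(1/J)$, $O(1/d)$ and $O(1/d)$. For the second term we use the Efron–Stein inequality: changing one $\psi_k$ moves $\operatorname{Tr}G'$ by at most $1$.

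For a unit vector $e$, apply Cauchy–Schwarz and Bonami's inequality in the signs, and then symmetry in $t$:
$$M\,\mathbb E\big[|e^\dagger\psi|^2f^2\big]\le27\,d\;\mathbb E\big[|e^\dagger\phi_1|^2\,\mathbb E[f^2|\phi_1]\big]=o(1). \tag{6}$$

The Sherman–Morrison formula gives $0\le\mathbb E(G'-G)\le\lambda I/M$ and
$$I-\mathbb EG=\lambda M\,\mathbb E\,\frac{\psi\psi^\dagger G'}{1+\lambda\psi^\dagger G'\psi}.$$
Replace the denominator by $1+\lambda h/K$. By (6), Cauchy–Schwarz and $M\,\mathbb E|\psi^\dagger G'e'|^2\le1$ for unit $e'$, this costs $o(1)$ in operator norm. Thus
$$I-\mathbb EG'=\frac\lambda{1+\lambda h/K}\,\mathbb EG'+o(1).$$

It follows that $\mathbb EG=hI+o(1)$, and that $\mu=1-h$ solves the equation of Fact A.3 up to $o(1)$. Hence $\mathbb E[\lambda S(I+\lambda S)^{-1}]=\mu_K(\lambda)I+o(1)$. Integrating against $\lambda^{-3/2}d\lambda/\pi$, formula (9) and Fatou's lemma give the result. ∎

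### 5.4 Proof of Lemma 7

Consider one factor. In the Fourier basis, $\psi_x=(p-1)^{-1/2}\sum_{y\ne0}e^{2\pi ixy/p}|y\rangle$. Let $\mathcal S$ be the set of nonzero squares in $\mathbb F_p$, and define
$$\iota|y\rangle=\frac2{\sqrt{p+1}}\sum_{s\in\mathcal S,\ t\notin\mathcal S,\ s-t=y}|s\rangle^B|t\rangle^{B'}\qquad(y\ne0).$$
This is an isometry by Fact A.4. The vector $\iota\psi_x$ is a product because $e^{2\pi ix(s-t)/p}$ factorizes.

Let $\Xi=(\iota\otimes\iota)^\dagger\,\mathrm{SWAP}_B\,(\iota\otimes\iota)$, so that $\operatorname{Tr}[(u^B)^2]=\langle u^{\otimes2},\Xi u^{\otimes2}\rangle$. We compare it with $\Theta=\sum_x(\psi_x\psi_x^\dagger)^{\otimes2}$. The entries of both operators between $|y_1,y_3\rangle$ and $|y_2,y_4\rangle$ vanish unless $y_1+y_3=y_2+y_4$. In that case the entry of $\Theta$ is $p/(p-1)^2$, and the entry of $\Xi$ is
$$\frac{16}{(p+1)^2}\,\#\{s:\ s\in\mathcal S,\ \ s-y_1+y_2\in\mathcal S,\ \ s-y_1\notin\mathcal S,\ \ s-y_4\notin\mathcal S\}.$$

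If $y_1\notin\{y_2,y_4\}$, the four points are distinct, and Fact A.4 shows that this entry is $1/p+O(p^{-3/2})$. Each row has at most two other nonzero entries, of size $O(1/p)$. Summing along rows gives $\|\Xi-\Theta\|=O(p^{-1/2})$.

Let $\Pi$ project onto the span of the vectors $\psi_x^{\otimes2}$. The Hermitian contraction $\Xi$ fixes these vectors, and $\Theta$ vanishes on their orthogonal complement. Hence $\Xi=\Pi\oplus\Xi'$ with $\|\Xi'\|=O(p^{-1/2})$. The Gram matrix of the $\psi_x^{\otimes2}$ has least eigenvalue $1-(p-1)^{-2}\ge1-1/p$, so $\Pi\le\frac p{p-1}\Theta$.

For a simplex product, take the tensor product of the isometries. Then
$$\bigotimes\Xi\le\bigotimes\Pi+O(p_{\min}^{-1/2})I\le L\bigotimes\Theta+O(p_{\min}^{-1/2})I .$$
It remains to note that $\sum_x|\langle\psi_x,u\rangle|^4\le L^2\|u\|_\infty^2$. ∎

### 5.5 Proof of Lemma 8

We use large parameters $\lambda_0$, $L_0$ and $\ell$, chosen in that order in terms of $K$ and $\zeta$ only. Take primes $p_0\le p_1<\dots<p_\ell$, all congruent to $3$ modulo $4$. Group $j$ of the product consists of $k_j=\lfloor p_j\ln L_0/\ell\rfloor$ copies of $A_{(p_j)}$.

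In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in the $u_i$, by taking $p_1$ large, then $p_2$ large, and so on.

Let $P_j$ be the projector for group $j$, extended by the identity to $\mathbb C^N$. Its diagonal entries equal $\alpha_j=(1-1/p_j)^{k_j}$, and its other entries have modulus at most $1/p_j$. Its rows have $\ell_1$-norm at most $2^{k_j}$. Put
$$Q_j=P_1\cdots P_j,\qquad D_j=\operatorname{Tr}Q_j/d=L_0^{1-j/\ell}+o(1),$$
so that $D_0=L$ and $D_\ell=1$.

Let $U$ and $C$ be the matrices with columns $u_i$ and $c_i$. Since $\|U\|\le1$, all rows and columns of $C$ have $\ell_1$-norm at most $1/\tau$, and so $\|C\|\le1/\tau$. Let $\beta=L\|C\|_2^2/d$, which we may assume is positive. Define
$$S_j=L^2C^\dagger Q_jC,\qquad f_j(\lambda)=\tfrac1d\ln\det(I+\lambda S_j).$$

From $\|c_i\|^2=\langle u_i,Pc_i\rangle$ and (2), we get $\beta\le1+o(1)$ and $\operatorname{Tr}S_\ell=(1+o(1))\beta d\le2d$. We also get
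$$\beta=\frac Ld\operatorname{Tr}[U^\dagger PC]\le\frac1d\operatorname{Tr}\sqrt{S_\ell}. \tag{7}$$

**Claim.** *Uniformly for $0<\lambda\le\lambda_0$,*
$$f_j(\lambda)\le f_{j-1}(\lambda)+(D_{j-1}-D_j)\ln\Big(1-\frac{\lambda f'_{j-1}(\lambda)}{D_{j-1}}+o(1)\Big).$$

*Proof.* Let $\Phi=\lambda L^2Q_{j-1}C(I+\lambda S_{j-1})^{-1}C^\dagger Q_{j-1}$. Then $0\le\Phi<I$ and $\operatorname{Tr}\Phi=d\lambda f'_{j-1}(\lambda)$.

Approximate $(1+x)^{-1}$ by a polynomial on $[0,4\lambda_0L_0^2/\tau^2]$. This approximates $\Phi$ in operator norm, to any accuracy, by a matrix whose rows have $\ell_1$-norms bounded independently of $p_j,\dots,p_\ell$. All entries of $P_j-\alpha_jI$ have modulus at most $1/p_j$. It follows that $\operatorname{Tr}[(P_j-\alpha_jI)\Phi]=o(1)\,d$.

The projector $Q=Q_{j-1}-Q_j$ has rank $(D_{j-1}-D_j)d=(1-\alpha_j)D_{j-1}d$. Hence
$$\frac{\operatorname{Tr}[Q\Phi]}{\operatorname{Tr}Q}=\frac{\lambda f'_{j-1}(\lambda)}{D_{j-1}}+o(1).$$
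Now $\det(I+\lambda S_j)=\det(I+\lambda S_{j-1})\det(I-Q\Phi Q)$. Apply the arithmetic–geometric mean inequality to the last determinant, on the range of $Q$. ∎

Fix $\lambda\le\lambda_0$ and put $\mu=\lambda f'_\ell(\lambda)$. Since $S_\ell$ has rank between $1$ and $d$, we have $0<\mu<1$. Define
$$h_j=\min_{\lambda'>0}\,[f_j(\lambda')-\mu\ln\lambda'].$$
Because $S_j\ge S_\ell$, this minimum is attained at some $\lambda_j\le\lambda$ with $\lambda_jf_j'(\lambda_j)=\mu$, and $\lambda_\ell=\lambda$.

Apply the Claim at $\lambda_{j-1}$ and sum over $j$. Each $D_{j-1}$ is bounded away from $1$, so
$$h_\ell\le h_0+\sum_{j=1}^\ell(D_{j-1}-D_j)\ln(1-\mu/D_{j-1})+o(1).$$
The sum is an upper Riemann sum for
$$\int_1^L\ln(1-\mu/x)\,dx\le-\mu\ln L-\mu-(1-\mu)\ln(1-\mu)+1/L .$$
Its excess over the integral is largest at $\mu=1$. That excess is small for large $\ell$, because the singularity at $x=1$ is integrable.

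The matrix $S_0$ has order $Kd$ and trace $L\beta d$. By concavity $f_0(\lambda')\le K\ln(1+\lambda'L\beta/K)$, which gives
$$h_0\le\mu\ln(L\beta/\mu)-(K-\mu)\ln(1-\mu/K).$$
Combining these bounds,
$$f_\ell(\lambda)\le\mu\ln\frac{\lambda\beta}\mu-\mu-(1-\mu)\ln(1-\mu)-(K-\mu)\ln\Big(1-\frac\mu K\Big)+\xi .$$
Here $\xi$ is as small as we wish once $L_0$, then $\ell$, then the primes are large.

Apart from $\xi$, the right side is concave in $\mu$. By Fact A.3 it is maximal at $\mu=\mu_K(\lambda\beta)$. This maximum tends to $0$ with $\lambda$, and its derivative in $\ln\lambda$ is $\mu_K(\lambda\beta)$. Therefore
$$f_\ell(\lambda)\le\int\ln(1+\lambda\beta t)\,d\nu_K(t)+\xi\qquad(0<\lambda\le\lambda_0). \tag{8}$$

Now express the right side of (7) through (9). Use (8) on $[1/\lambda_0,\lambda_0]$. Elsewhere use $f_\ell(\lambda)\le\ln(1+2\lambda)$, which follows from the rank and trace of $S_\ell$. For $\lambda_0$ large and then $\xi$ small, we obtain
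$$\beta\le\sqrt{\beta\gamma_K}+\zeta/2\le(\beta+\gamma_K+\zeta)/2 .$$
Thus $\beta\le\gamma_K+\zeta$. ∎

## 6 Conclusion

In the one-shot, one-way setting, a sender with no ancilla may recover almost none of the purity available with one borrowed qubit or with enough noise. If she has no noise, a loan of dimension $K$ guarantees the zero-error yield up to a constant when the error exceeds $1-\gamma_K$, and fails to do so below that value.

Two questions remain open. First, the gap in Theorem 3 grows very slowly with the dimension, and we do not know whether a gap linear in the number of qubits persists up to the threshold. Second, our results concern a single copy. They do not decide whether Devetak's asymptotic rate can be reached with no ancilla at all when $\rho^A$ is maximally mixed.

## Appendix A Preliminaries

### A.1 Notation

All spaces are finite-dimensional, and $d_A=\dim A$. We use $\log$ for base $2$ and $\ln$ for base $e$. For matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. For vectors, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest modulus of an entry in the standard basis $(e_x)$. For $x\ge0$,
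$$\sqrt x=\frac1\pi\int_0^\infty\frac{\lambda x}{1+\lambda x}\,\frac{d\lambda}{\lambda^{3/2}}=\frac1{2\pi}\int_0^\infty\ln(1+\lambda x)\,\frac{d\lambda}{\lambda^{3/2}} . \tag{9}$$

### A.2 Useful mathematical facts

**Fact A.1** ([18], Corollary 2.2, Lemma 2.5 and Remark 2.6). Let $X$ be a matrix with centered, jointly Gaussian entries and at most $p\ge2$ rows and columns. Put $\sigma_1^2=\|\mathbb EXX^\dagger\|$ and $\sigma_2^2=\|\mathbb EX^\dagger X\|$. Let $v^2=v(X)^2$ be the operator norm of the covariance matrix of the entries. There is a universal constant $c_0$ such that, for all $t\ge0$,
$$\Pr\Big[\|X\|>\sigma_1+\sigma_2+c_0\sqrt{v\max(\sigma_1,\sigma_2)}\,(\ln p)^{3/4}+c_0vt\Big]\le e^{-t^2}.$$

**Fact A.2** ([19]). Let $\xi$ be a vector of independent $N(0,\sigma^2)$ variables.

- *Isoperimetry.* If $\Pr[\xi\in\mathcal T]\ge1/2$, then $\Pr[\operatorname{dist}(\xi,\mathcal T)>t]\le e^{-t^2/2\sigma^2}$.
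- *Poincaré.* For smooth $f$, $\operatorname{Var}f(\xi)\le\sigma^2\,\mathbb E\|\nabla f(\xi)\|^2$.
- *Efron–Stein.* If a function of $M$ independent variables changes by at most $1$ when one variable changes, its variance is at most $M$.
- *Bonami.* A polynomial $f$ of degree at most $k$ in independent uniform signs satisfies $\mathbb E|f|^4\le9^k(\mathbb E|f|^2)^2$.

**Fact A.3** ([20]). The law $\nu_K$ has density $\frac K{2\pi t}\sqrt{(t_+-t)(t-t_-)}$ on $[t_-,t_+]$, where $t_\pm=(1\pm K^{-1/2})^2$. For $\lambda>0$, the number $\mu_K(\lambda)=\int\frac{\lambda t}{1+\lambda t}\,d\nu_K(t)$ is the unique solution in $[0,1]$ of
$$\mu=\lambda(1-\mu)(1-\mu/K).$$

**Fact A.4** (Paley's difference set and Weil's bound; see [21]). Let $p\equiv3\pmod4$ be prime, and let $\mathcal S$ be the set of nonzero squares in $\mathbb F_p$. Every $y\ne0$ has exactly $(p+1)/4$ representations $y=s-t$ with $s\in\mathcal S$ and $t\notin\mathcal S$. For four distinct shifts, each pattern of membership in $\mathcal S$ of the shifted points occurs for $p/16+O(\sqrt p)$ values of $s$.
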